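# Parametric Markov Chains: Short Proofs of the PCTL Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutschenreiter, Baier and Klein studied model checking of parametric Markov chains against PCTL with expectation and comparison operators. They showed that (1) the satisfying parameter valuations can be described in exponential time, (2) deciding whether one exists is in PSPACE and NP-hard, and (3) for one parameter, with exponents in unary, this decision problem is NP-complete. We give short proofs of these results. A vanishing discount reduces every operator of the logic to the same kind of sign test, and all upper bounds follow from one procedure together with standard algorithms for the reals. Gaussian elimination, graph analysis and steady-state equations are not needed. For (3), a single reduction from PARTITION proves both of their hardness claims. It uses only an acyclic chain with linear transition probabilities, the next modality and the threshold 1/2.

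## 1 Introduction

In a parametric Markov chain (pMC), the transition probabilities depend on real parameters. Given a formula of probabilistic computation tree logic (PCTL), one asks which parameter values make it true, or whether any do. Nesting is the main obstacle, because the set of states satisfying an inner formula varies with the parameters.

Hutschenreiter, Baier and Klein [10] treat these questions for PCTL+EC, which adds expectation and comparison operators to PCTL. Their main result is a complexity classification, stated in Theorems 4–8 of [10]. Its upper bounds rest on computing probabilities and expectations as rational functions. This involves a graph analysis to obtain non-singular systems, steady-state equations for the bottom components, and fraction-free Gaussian elimination, which in turn needs Sylvester's identity and exact polynomial division.

**Contribution.** We prove the whole classification in the following form.

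> **Main Theorem.** Consider an augmented pMC with $k\ge1$ parameters and a PCTL+EC formula $\Phi$ with $m\ge1$ probability, expectation and comparison operators. Let $N\ge 2$ bound the encoding length of the pMC, with exponents in unary, and of each threshold in $\Phi$.
>
> **(a)** The satisfaction function of $\Phi$ has a symbolic representation computable in time $|\Phi|\cdot N^{O(km)}$. The time is polynomial if $k$ and the nesting depth are fixed.
>
> **(b)** Existential model checking is in PSPACE.
>
> **(c)** For unbounded $k$, it is NP-hard even for acyclic pMCs and one strict reachability threshold.
>
> **(d)** For each fixed $k$, it is NP-complete. Hardness holds for acyclic linear univariate pMCs, both for PCTL and for the fragment that compares probabilities but has no thresholds.

Part (a) contains Theorems 4 and 7 of [10]. Parts (b), (c) and (d) give Theorems 5, 6 and 8, and the further restrictions of Theorem 6 appear in Section 4. The proof is simpler in three respects.

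1. All four quantities of the logic are limits of expressions in a matrix inverse that always exists. A two-term recurrence computes this inverse without pivots or polynomial division.
2. All upper bounds are costs of one procedure, whose choices are either enumerated or guessed.
3. In [10], univariate hardness is stated separately for acyclic chains with comparison operators and for cyclic chains with PCTL. One reduction, verified by one identity, gives both. It also covers acyclic chains with PCTL.

No lemma of [10] is used. Besides textbook facts, we rely on two general algorithms for the reals, stated in Section 2. Both are also used in [10], the first in its decision form.

**Related work.** The closest work is [10] and its journal version [1]. The bottom-up evaluation and the idea of checking guesses in the existential theory of the reals come from there. The hardness proofs of [10] are deferred to an extended version. I could not consult the proofs in that version or in [1], so for hardness the comparison above is with the published statements. As I recall it, their univariate reduction also stores a Boolean assignment in the digits of the parameter. Digit extraction is in any case a standard device, and I do not claim it.

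Vanishing discounts go back to Blackwell [3]. Comparing rational functions of an infinitesimal discount by their lowest coefficients is known from Markov decision processes [9]. The recurrence is that of Faddeev and LeVerrier [8], brought into complexity theory by Csanky [6]. Engelen, Pérez and Rao [7] obtain circuits for reachability functions of pMCs from fraction-free elimination. Junges, Katoen, Pérez and Winkler [11] prove stronger multivariate lower bounds, including completeness for the existential theory of the reals when the threshold is non-strict. Our proof of (c) uses the folklore device of squaring a subset-sum constraint.

## 2 Preliminaries

**Parametric Markov chain.** An *augmented pMC* $\mathfrak M=(S,s_{\rm init},E,\mathbf P,\mathfrak C)$ over $\bar x=(x_1,\dots,x_k)$ consists of a finite graph $(S,E)$, an initial state, a matrix $\mathbf P$ of rational functions over $\mathbb Q$ with support $E$, and a finite set $\mathfrak C$ of polynomial constraints. It is *plain* if $\mathfrak C=\emptyset$. States carry atomic propositions and weights $\mathit{wgt}(s)\in\mathbb Q(\bar x)$. A *trap* is a state without successors. We put $n=|S|$.

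A valuation $\xi\in\mathbb R^k$ is *admissible* if no denominator vanishes, all edges get positive probability, the rows of non-trap states sum to 1, and $\mathfrak C$ holds. We write $\chi$ for the conjunction of these conditions and $\mathfrak M(\xi)$ for the resulting Markov chain.

**The logic PCTL+EC.** State formulas are Boolean combinations of atomic propositions and *operator formulas*
$$\mathbb P_{\bowtie c}(\varphi),\qquad \mathbb E_{\bowtie c}(\rho),\qquad \mathbb C_{\Pr}(\varphi,\bowtie,\varphi'),\qquad \mathbb C_{\rm E}(\rho,\bowtie,\rho').$$
Here $c\in\mathbb Q$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The terms $\varphi,\varphi'$ have the form $\bigcirc\Psi$ or $\Psi'\,\mathsf U\,\Psi$, and the terms $\rho,\rho'$ have the form $\mathrm{acc}(\Psi)$ or $\mathrm{mp}(\Psi)$, for state formulas $\Psi,\Psi'$. The *value* of $\varphi$ in a state is its probability, and the value of $\rho$ is its expectation. An operator formula compares a value with $c$ or with a second value. PCTL has only the operator $\mathbb P$.

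Let $T$ be the set of states satisfying $\Psi$, and let $\tau$ be the first time at which a path $s_0s_1\dots$ visits $T$. Then $\mathrm{acc}(\Psi)=\sum_{i<\tau}\mathit{wgt}(s_i)$, and $\mathrm{mp}(\Psi)$ is the long-run average of $\mathit{wgt}(s_i)\mathbf 1_T(s_i)$. The text of [10] leaves two boundary cases to its extended version. Our proofs allow each of the following conventions.

- Paths that miss $T$ have $\mathrm{acc}=0$. Alternatively, the expectation is infinite or undefined when $T$ is missed with positive probability, and comparisons involving it have prescribed truth values.
- For $\mathrm{mp}$, a path earns nothing after ending in a trap. Alternatively, it repeats the trap forever.

As in [10], formulas are directed acyclic graphs, and $|\Phi|$ is the number of nodes. We write $\mathrm{Sat}_\xi(\Phi)$ for the set of states satisfying $\Phi$ in $\mathfrak M(\xi)$.

**Encodings and programs.** Input polynomials are sums of monomials with binary coefficients and unary exponents. Let $N$ be as in the Main Theorem, so that $n,k\le N$. Apart from the lengths of the thresholds, which a bound on bit operations must include, $N$ is polynomial in the quantities $\mathrm{size}(\mathfrak M)$ and $d$ of [10].

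A *program* is a list of assignments $y:=u+v$ or $y:=u\cdot v$, where $u,v$ are parameters, rational constants or earlier results. It is *small* if its encoding length is $N^{O(1)}$ and all its results have degree $N^{O(1)}$ and coefficients of $N^{O(1)}$ bits over a common denominator. Each result then has $N^{O(k)}$ monomials, so a small program can be expanded in time $N^{O(k)}$.

Bounds of this form on degrees and coefficients survive when we take a sum of $2^{N^{O(1)}}$ products of $N^{O(1)}$ factors. Indeed, degrees add under multiplication, and the sum of the absolute values of the coefficients is subadditive and submultiplicative.

We may assume that all transition probabilities and weights are polynomials computed by a small program. If there are denominators, let $q$ be their product. Add one parameter $y$ with the constraint $yq=1$, and replace each $f/g$ by the product of $y$, $f$ and the other denominators. An output constraint $p(\bar x,y)\bowtie0$ translates back to $q^{2\deg p}\,p(\bar x,1/q)\bowtie0$.

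**Sign conditions.** A *sign condition* on a list of polynomials prescribes one of $<0$, $=0$, $>0$ for each of them. It is *realizable* if some real point satisfies it. We use two published results.

- **(R1)** [2, Theorem 13.22] For $\ell$ integer polynomials in $k$ variables, of degree at most $\delta\ge2$ and with $\beta$-bit coefficients, all realizable sign conditions can be listed with $\ell^{k+1}\delta^{O(k)}$ arithmetic operations on integers of $\beta\delta^{O(k)}$ bits. In particular, there are at most $\ell^{k+1}\delta^{O(k)}$ of them.
- **(R2)** [5] The existential theory of the reals is in PSPACE.

## 3 Vanishing discounts and sign tests

In this section the arguments of all terms are given sets of states. We show that the truth of an operator formula is determined by the signs of polynomially many polynomials.

**Values as limits.** For $U\subseteq S$, let $P_U$ be $\mathbf P$ with the rows outside $U$ set to zero. Let $W_U$ be the diagonal matrix with entries $\mathit{wgt}(s)\mathbf 1_U(s)$. At an admissible valuation, $P_U$ is substochastic. Hence, for $z>0$ and $\lambda=1/(1+z)$,
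$$R_U:=\bigl((1+z)I-P_U\bigr)^{-1}=\sum_{i\ge0}\lambda^{i+1}P_U^{\,i}.$$
To each term we assign a vector $V(z)$ indexed by $S$.

| term | $V(z)$ |
|---|---|
| $\bigcirc T$ | $\mathbf P\,\mathbf 1_T$ |
| $T'\,\mathsf U\,T$ | $R_U\mathbf 1_T$, where $U=T'\setminus T$ |
| $\mathrm{acc}(T)$ | $R_UW_UR_U\mathbf 1_T$, where $U=S\setminus T$ |
| $\mathrm{mp}(T)$ | $z\,R_SW_S\mathbf 1_T$ |

If traps repeat forever, give them self-loops in the last row. For now, paths that miss $T$ have $\mathrm{acc}(T)=0$.

**▶ Lemma 1.** *At every admissible valuation, the value of a term in state $s$ is finite and equals $\lim_{z\downarrow0}V_s(z)$.*

*Proof.* The first row is immediate. The entry $P_U^i(s,t)$ is the probability, starting in $s$, that $s_0,\dots,s_{i-1}\in U$ and $s_i=t$. Inserting the series for $R_U$ shows that, in the other three rows, $V_s(z)$ is the expectation of
$$\lambda^{\tau+1}\,\mathbf 1_{T'\mathsf UT},\qquad \lambda^{\tau+2}\,\mathbf 1_{\tau<\infty}\sum_{i<\tau}\mathit{wgt}(s_i),\qquad (1-\lambda)\sum_{i}\lambda^i\,\mathit{wgt}(s_i)\mathbf 1_T(s_i),$$
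respectively. As $\lambda\uparrow1$, the first two tend to $\mathbf 1_{T'\mathsf UT}$ and $\mathrm{acc}(T)$. The third tends almost surely to $\mathrm{mp}(T)$, because long-run averages exist almost surely in a finite chain and Cesàro convergence implies Abel convergence.

With $w=\max_t|\mathit{wgt}(t)|$, the three variables are dominated by $1$, $w\tau\mathbf 1_{\tau<\infty}$ and $w$. The second bound is integrable, since $\Pr_s(i<\tau<\infty)$ decays geometrically in a finite chain. Dominated convergence gives the claim. ∎

**Computing the inverse.** With $L=P_U-I$, we have $R_U=\mathrm{adj}(zI-L)/\det(zI-L)$. Write
$$\det(zI-L)=\sum_{j=0}^{n}\alpha_jz^{n-j},\qquad \mathrm{adj}(zI-L)=\sum_{j=0}^{n-1}B_jz^{n-1-j},\qquad B_n=0.$$

**▶ Lemma 2 (Faddeev–LeVerrier).** *We have $\alpha_0=1$, $B_0=I$ and, for $1\le j\le n$,*
$$\alpha_j=-\tfrac1j\,\mathrm{tr}(LB_{j-1}),\qquad B_j=LB_{j-1}+\alpha_jI.$$
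*These equations give a small program for all $\alpha_j$ and $B_j$.*

*Proof.* Comparing coefficients in $(zI-L)\,\mathrm{adj}(zI-L)=\det(zI-L)\,I$ gives the equations for the $B_j$. The derivative of $\det(zI-L)$ with respect to $z$ is $\mathrm{tr}\,\mathrm{adj}(zI-L)$, so $\mathrm{tr}\,B_j=(n-j)\alpha_j$. Taking traces in the equation for $B_j$ now gives the one for $\alpha_j$.

The recurrence takes $O(n^4)$ assignments. By the Leibniz formula, each $\alpha_j$ and each entry of $B_j$ is a signed sum of at most $2^nn!$ products of $j$ entries of $L$. So these polynomials obey the degree and coefficient bounds. Every intermediate result lies within one step of the recurrence from them and obeys the bounds as well. ∎

**▶ Lemma 3.** *Let $\Psi$ be an operator formula whose arguments are given sets of states. In time $N^{O(1)}$ one can construct a small program for a list of polynomials in $\bar x$ such that, for every admissible $\xi$, the set $\mathrm{Sat}_\xi(\Psi)$ is computable in polynomial time from their signs at $\xi$ alone.*

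*Proof.* Fix a state $s$. Let $V,V'$ be the vectors of the two sides of the comparison, where a threshold counts as a constant vector. By Lemma 1, we need the sign of the finite limit $\Delta=\lim_{z\downarrow0}(V_s-V'_s)$.

Substitute $\mathrm{adj}/\det$ for each $R_U$ and multiply the denominators. This gives
$$V_s-V'_s=\frac{f}{g}=\frac{\sum_jf_j(\bar x)z^j}{\sum_jg_j(\bar x)z^j}.$$
The denominator is a product of at most four characteristic polynomials, so it is monic in $z$. Each $f_j$ and $g_j$ is a sum of $n^{O(1)}$ products of boundedly many inputs and results of Lemma 2. Thus a small program computes them all.

Given an admissible $\xi$, let $j$ be least with $g_j(\xi)\ne0$. As $z\downarrow0$,
$$z^{-j}f(\xi,z)=(V_s-V'_s)\,z^{-j}g(\xi,z)\longrightarrow\Delta\, g_j(\xi).$$
Since this limit is finite, $f_0,\dots,f_{j-1}$ vanish at $\xi$ and the limit equals $f_j(\xi)$. Therefore
$$\mathrm{sign}\,\Delta=\mathrm{sign}\,f_j(\xi)\cdot\mathrm{sign}\,g_j(\xi).$$
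The required list consists of all $f_j$ and $g_j$, for all states $s$.

If missing $T$ makes the expectation of $\mathrm{acc}(T)$ infinite or undefined, also include the list for $\mathbb P_{=1}(S\,\mathsf U\,T)$. Its signs identify the states where the prescribed truth values apply. ∎

## 4 Complexity bounds for PCTL+EC

Following [10], we consider two problems for given $\mathfrak M$ and $\Phi$.

- **(All)** Represent the satisfaction function $\xi\mapsto\mathrm{Sat}_\xi(\Phi)$ by finitely many pairs $(\gamma,T)$. The $\gamma$ are Boolean combinations of polynomial constraints whose solutions together form the set of admissible valuations, and $\xi\models\gamma$ must imply $\mathrm{Sat}_\xi(\Phi)=T$.
- **(MC-E)** Decide whether $s_{\rm init}\in\mathrm{Sat}_\xi(\Phi)$ for some admissible $\xi$.

The disjunction of the $\gamma$ with $s_{\rm init}\in T$ describes the satisfying valuations. The universal problem is the complement of (MC-E) for $\neg\Phi$.

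**One procedure for all upper bounds.** The *level* of an operator node is the largest number of operator nodes on a path from it to a leaf, itself included. Let $h$ be the largest level and $m_i$ the number of operator nodes of level $i$, so that $m=m_1+\dots+m_h$. The following nondeterministic procedure maintains a list $F$ of polynomials and a sign condition $\gamma$ on $F$.

1. Let $F$ consist of the polynomials of $\chi$, with each constraint written as $p\bowtie0$. Choose a realizable sign condition $\gamma$ on $F$. Abort unless its signs make $\chi$ true.
2. For $i=1,\dots,h$, do the following.
   - Compute the argument sets of the operator nodes of level $i$ by Boolean operations on the labels and the sets already found.
   - Append the lists of Lemma 3 for these nodes to $F$, and choose a realizable extension of $\gamma$ to $F$.
   - Read off from $\gamma$ the set $T_\Psi$ of each of these nodes $\Psi$.
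3. Evaluate the remaining Boolean nodes and output $(\gamma,T_\Phi)$.

The outputs of all runs solve (All). Indeed, if $\xi$ satisfies an output condition $\gamma$, then $\xi$ is admissible by step 1. Lemma 3 and induction on the level give $T_\Psi=\mathrm{Sat}_\xi(\Psi)$ for every node $\Psi$. Conversely, an admissible $\xi$ satisfies the output condition of the run that always chooses the signs at $\xi$.

**▶ Theorem 4 (Time bound for (All)).** *For augmented pMCs with unary exponents and $k,m\ge1$, problem (All) is solvable in time $|\Phi|\cdot N^{O(km)}$, and also in time $|\Phi|\cdot(mN)^{O(kh)}$. For fixed $k$ and $h$, both (All) and (MC-E) are solvable in polynomial time.*

*Proof.* Expand the programs and explore all runs, using (R1) to list the choices. The list $F$ has at most $mN^{O(1)}$ members, of degree and coefficient length $N^{O(1)}$. Hence one run costs $|\Phi|\cdot(mN)^{O(k)}$.

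Step 1 has $N^{O(k)}$ choices. A choice in round $i$ is determined by a realizable sign condition on the $m_iN^{O(1)}$ new polynomials, so there are $(m_iN)^{O(k)}$ of them. The total time is
$$|\Phi|\cdot(mN)^{O(k)}\prod_{i=1}^h(m_iN)^{O(k)}.$$
The first bound follows from $jN\le N^j$ for $j\ge1$, and the second from $m_i\le m$. All output conditions are realizable, so (MC-E) holds exactly when some output has $s_{\rm init}\in T_\Phi$. ∎

If $m=0$, the single pair $(\chi,T_\Phi)$ solves (All), and the procedure decides (MC-E) with step 2 empty.

**▶ Theorem 5 (Space bound for (MC-E)).** *For augmented pMCs and PCTL+EC, problem (MC-E) is in PSPACE.*

*Proof.* Guess a run, leave its programs unexpanded, and accept if $s_{\rm init}\in T_\Phi$. To test realizability of $\gamma$, read each assignment as an equation with a new real variable. This gives an existential sentence of polynomial length, which (R2) decides. Finally, NPSPACE equals PSPACE. ∎

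This proof uses only the lengths of the programs. By repeated squaring, it also covers binary exponents.

**Hardness with many parameters.** Both lower bounds start from the NP-complete problem PARTITION [12]. Given positive integers $a_1,\dots,a_r$ in binary, with sum $A$, it asks for $b\in\{0,1\}^r$ with $\sum_ia_ib_i=A/2$.

**▶ Theorem 6 (One reachability threshold, unboundedly many parameters).** *Problem (MC-E) is NP-hard for formulas $\mathbb P_{>c}(\Diamond\mathit{goal})$ with $0<c<1$. This holds for acyclic augmented pMCs in which each transition probability is constant or linear in one parameter, and each constraint has the form $f(x_i)\ge0$ with $\deg f\le2$.*

*Proof.* The constraints $\pm(x_i^2-x_i)\ge0$ force $x_i\in\{0,1\}$. Consider a gadget that moves from its entry to its $i$-th inner state with probability $a_i/A$. From there it exits left with probability $(1+x_i)/3$ and right with probability $(2-x_i)/3$. It exits left with total probability
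$$p=\frac12+\frac{D}{6A},\qquad\text{where } D=2\sum_ia_ix_i-A\in\mathbb Z.$$
Take two copies and start in the first. The left exit of the first is the entry of the second, and the right exit of the second is $\mathit{goal}$. The other exits lead to a trap. The goal is reached with probability $p(1-p)=\frac14-\frac{D^2}{36A^2}$. This exceeds $c=\frac14-\frac1{36A^2}$ exactly when $D=0$. ∎

**Hardness with one parameter.** We now store the vector $b$ in the binary digits of one parameter $x$. The pMC has states $s_{\rm init},t_1,\dots,t_r$ and two traps $\mathit{yes}$ and $\mathit{no}$. Its transitions, for $1\le j<i\le r$ in the second formula and $1\le i\le r$ in the others, are
$$\mathbf P(s_{\rm init},t_i)=\frac{a_i}{A},\qquad \mathbf P(t_i,t_j)=\frac{2^{-j}}2,$$
$$\mathbf P(t_i,\mathit{yes})=\frac{1-x+2^{-i}}2,\qquad \mathbf P(t_i,\mathit{no})=\frac{x+2^{-i}}2.$$
Since $\sum_{j<i}2^{-j}=1-2\cdot2^{-i}$, the rows of non-trap states sum to 1. The pMC is plain, linear and acyclic, and every $x\in[0,1]$ is admissible.

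Let the proposition $\mathit{bit}$ hold exactly in $t_1,\dots,t_r$, and let $\mathit{yes}$ hold exactly in the trap of that name. Define
$$\Theta_0=\mathit{yes},\qquad \Theta_{l}=\mathit{yes}\vee\bigl(\mathit{bit}\wedge\mathbb P_{\le1/2}(\bigcirc\Theta_{l-1})\bigr),\qquad \Phi=\mathbb P_{=1/2}(\bigcirc\Theta_r).$$
The pMC and the formula can be constructed in polynomial time.

**▶ Theorem 7 (NP-completeness, fixed number of parameters).** *For every fixed $k\ge1$, problem (MC-E) for PCTL+EC and augmented pMCs with unary exponents is NP-complete. It is NP-hard for plain, linear, acyclic, univariate pMCs and each of the following fragments, with $\bigcirc$ as the only temporal modality:*

1. *PCTL with $1/2$ as the only threshold;*
2. *formulas whose only operator is $\mathbb C_{\Pr}$.*

*Proof.* For membership, guess a run of the procedure and accept if $s_{\rm init}\in T_\Phi$. By the proof of Theorem 4, one run takes polynomial time when $k$ is fixed.

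For hardness, take the construction above. Suppose $\Phi$ holds in $s_{\rm init}$ at some admissible valuation. Then the numbers $a_i$ with $t_i\models\Theta_r$ sum to $A/2$, so the PARTITION instance has a solution.

Conversely, let $b$ be a solution and put $x=\sum_jb_j2^{-j}$. We show by induction on $l$ that
$$t_i\models\Theta_l\iff b_i=1\qquad(1\le i\le l\le r).$$
For $l=0$ there is nothing to prove. Let $1\le i\le l$. By induction, the successors of $t_i$ that satisfy $\Theta_{l-1}$ are $\mathit{yes}$ and the $t_j$ with $j<i$ and $b_j=1$. Hence
$$2\Pr\nolimits_{t_i}(\bigcirc\Theta_{l-1})=1-x+2^{-i}+\sum_{j<i}b_j2^{-j}=1+2^{-i}-\sum_{j\ge i}b_j2^{-j}.$$
As $\sum_{i<j\le r}2^{-j}<2^{-i}$, this is at most 1 exactly when $b_i=1$, which completes the induction. Thus $\Pr_{s_{\rm init}}(\bigcirc\Theta_r)=\sum_ia_ib_i/A=1/2$, and $\Phi$ holds. This proves hardness for the first fragment.

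For the second, replace each $\mathbb P_{\bowtie1/2}(\bigcirc\Theta)$ by $\mathbb C_{\Pr}(\bigcirc\Theta,\bowtie,\bigcirc\neg\Theta)$. The two formulas agree in every non-trap state, and only their truth in $s_{\rm init},t_1,\dots,t_r$ matters. The resulting formula still has $O(r)$ nodes. ∎

If traps are not wanted, as in the textbook definition of Markov chains [4], add self-loops to $\mathit{yes}$ and $\mathit{no}$. The argument is unchanged.

## 5 Conclusion

The classification in Theorems 4–8 of [10] follows from one sign test, one procedure and two short reductions from PARTITION. For a fixed number of parameters and unary exponents, the proofs also show where the hardness comes from. Bounded nesting depth gives polynomial time for all of PCTL+EC, whereas unbounded nesting of the next modality is NP-hard even on acyclic linear chains with one parameter. The results of [10] on monotonic formulas and on the practical performance of fraction-free elimination are separate from this classification and are not treated here.

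## References

1. C. Baier, C. Hensel, L. Hutschenreiter, S. Junges, J.-P. Katoen, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *Information and Computation* 272, 104504, 2020.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
3. D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics* 33, 719–726, 1962.
4. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
5. J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 460–467, 1988.
6. L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing* 5, 618–623, 1976.
7. K. Engelen, G. A. Pérez, S. Rao. Analyzing value functions of states in parametric Markov chains. arXiv:2504.17020, 2025.
8. F. R. Gantmacher. *The Theory of Matrices*, Vol. 1, Chapter IV. Chelsea, 1959.
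9. A. Hordijk, R. Dekker, L. C. M. Kallenberg. Sensitivity analysis in discounted Markovian decision problems. *OR Spektrum* 7, 143–151, 1985.
10. L. Hutschenreiter, C. Baier, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *GandALF*, EPTCS 256, 16–30, 2017. arXiv:1709.02093.
11. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. arXiv:2009.13128, 2020.
12. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, 1972.
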